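\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S_{\mu,L}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sR}{\mathsf R}
\newcommand{\trans}{\mathsf T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Acceleration Forces Multiple Stationary Laws:}\\
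The Exact Boundary of Initialization-Robust Limit Theory\\ for Stochastic Momentum Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider constant-parameter stochastic momentum methods of arbitrary finite memory on sample losses whose Hessians lie between $\mu$ and $L$. For Nesterov's method, Wu derived a unique stationary law, and limit theorems valid from every initial state, from a Lyapunov inequality at the two endpoint curvatures. We prove that this inequality is also necessary, apart from the boundary case.

Let $r_\circ$ be the largest spectral radius of the method over complex curvatures in the disc with diameter $[\mu,L]$. The endpoint inequality is equivalent to $r_\circ<1$. Whenever $r_\circ>1$, there is a smooth strongly convex finite sum, with additive gradient noise, on which the method has uncountably many stationary laws. From two open sets of initial states its averaged iterates almost surely stay apart forever. Every method whose convergence factor on quadratics is below $(\kappa-4)/(\kappa+4)$, where $\kappa=L/\mu$, has $r_\circ>1$. Thus no accelerated method of this form has a unique stationary law on all strongly convex problems. For Nesterov's standard tuning the threshold is
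\[
 \kappa=6+4\sqrt2 .
\]
Nondegenerate Gaussian noise restores uniqueness in our examples but leaves the boundary in place. In dimension $d$, forgetting takes $O(\log d)$ steps if $r_\circ<1$ and can take $e^{cd}$ steps if $r_\circ>1$. For Nesterov's method with large $\kappa$, this happens even with standard Gaussian noise.
\end{abstract}

\noindent\textbf{Keywords:} stochastic Nesterov acceleration; stationary distribution; non-uniqueness; geometric moment contraction; circle criterion; metastability.

\noindent\textbf{MSC 2020:} 60J05; 37H15; 62L20; 90C15; 93D09.

\section{Introduction}

Constant-step SGD on a smooth strongly convex problem forgets its starting point. For a suitable step it has one stationary law, and its averaged iterates estimate the mean of that law from every initialization \cite{DDB}. Statistical inference with constant steps rests on this fact. Nesterov's method needs order $\sqrt\kappa$ iterations where gradient descent needs order $\kappa$ \cite{Nesterov}, so one would like the same foundation for accelerated methods.

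We examine all recursions of the form
\begin{equation}
 Y_k=\sum_{j=0}^{n-1}\nu_j\Theta_{k-j},\qquad
 \Theta_{k+1}=\sum_{j=0}^{n-1}\alpha_j\Theta_{k-j}-\gamma G(Y_k,X_{k+1}),
 \label{eq:method}
\end{equation}
where $(X_k)$ is i.i.d.\ and $G(\cdot,x)$ is the gradient of a sample loss on $\R^d$. Nesterov's method is the case $n=2$, $\alpha=\nu=(1+\beta,-\beta)$. Heavy ball and triple momentum are also included, and the memory $n$ is unrestricted.

Wu \cite{Wu} obtains a unique stationary law and initialization-robust limit theorems for Nesterov's recursion by verifying geometric moment contraction (GMC). Under samplewise curvature bounds, his most flexible certificate is a common Lyapunov inequality at the curvatures $\mu$ and $L$ \cite[Theorem~7.3]{Wu}. He presents his conditions as sufficient and leaves the true nonlinear boundary open.

There is good reason to expect the conclusions to outlast the certificate. Contraction concerns one particular coupling, whereas uniqueness concerns only laws. Moreover, Nesterov's method with its standard tuning converges globally on every sample loss and on their average, for every $\kappa$. We show that the expectation is wrong: uniqueness ends where the certificate ends, and every accelerated method lies on the far side.

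\subsection{Main contributions}

Let $\rho$ be the worst convergence factor of \eqref{eq:method} on quadratics with curvatures in $[\mu,L]$. Let $r_\circ$ be the same quantity with the interval replaced by the complex disc having it as a diameter.

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{Contraction is necessary for uniqueness.}
The endpoint inequality holds exactly when $r_\circ<1$. If $r_\circ>1$, there is a smooth strongly convex finite sum with uncountably many stationary laws. On it, the long-run average depends on the initial state, and this occurs on open sets (Theorem~\ref{thm:main}). This is the main result.

\item \textbf{Every accelerated method is affected.}
If $\rho<(\kappa-4)/(\kappa+4)$, then $r_\circ>1$ (Theorem~\ref{thm:speed}). Gradient descent attains $(\kappa-1)/(\kappa+1)$. For large $\kappa$, a method whose stationary law is always unique can therefore gain at most a factor of about four, whatever its memory.

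\item \textbf{The boundary for Nesterov's method.}
We give it in closed form (Proposition~\ref{prop:nag}). For every $L>\mu$, uniqueness fails at steps of order $(1-\beta)^2$ as $\beta\uparrow1$. A gap observed numerically in \cite{Wu} turns out to be real: reducing the step can destroy uniqueness.

\item \textbf{The same boundary under Gaussian noise.}
If $r_\circ>1$, the dependence on the initial state can last $e^{cd}$ steps under Gaussian noise whose covariance has condition number bounded independently of $d$ (Theorem~\ref{thm:gauss}). For Nesterov's method with large $\kappa$, the covariance can be the identity (Theorem~\ref{thm:iso}).
\end{enumerate}

\subsection{Positioning relative to the literature}

\paragraph{Stationarity of momentum methods.}
The contraction approach to iterated random functions \cite{WuShao} is applied to Nesterov's method in \cite{Wu} and to heavy ball in \cite{LZW}. Can, G\"urb\"uzbalaban and Zhu \cite{CGZ} prove accelerated Wasserstein convergence on quadratics, and on other strongly convex objectives under additional conditions on the noise. For nonlinear objectives, all of these results give sufficient conditions.

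\paragraph{Sector conditions.}
The condition $r_\circ<1$ is the classical circle criterion; see \cite{LRP,UPS1} for its use in optimization. Lessard and Seiler \cite{LS} show that the rate \emph{certified} by the sector constraint cannot beat gradient descent. Theorem~\ref{thm:speed} bounds the actual rate on quadratics of any method that satisfies the criterion at all. Its complex-analytic viewpoint is close to that of \cite{UPS2}. Monmarch\'e \cite{Mon} gives sharp conditions for almost sure contraction of kinetic Langevin diffusions. Those diffusions remain ergodic when contraction fails.

\paragraph{Instability and cycles.}
Attia and Koren \cite{AK} show that varying curvature makes Nesterov's method exponentially sensitive to its initial point. They note that, without noise, strong convexity erases the effect. We use the same source of expansion, and the new point is that i.i.d.\ sampling can sustain it forever. Heavy ball has deterministic cycles \cite{LRP,GTD}, and related non-acceleration theorems hold for samplers with heavy-ball structure \cite{BR,Sharma}. Arguments based on cycles do not reach globally convergent methods.

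\begin{table}[ht]
\centering\small
\caption{The closest results on nonlinear objectives.}
\begin{tabularx}{\textwidth}{llX}
\toprule
Reference & Methods & Conclusion\\
\midrule
\cite{Wu,LZW} & Nesterov; heavy ball & Contraction implies uniqueness and limit theory.\\
\cite{AK} & Nesterov, no noise & Nearby trajectories separate exponentially fast.\\
\cite{GTD,BR,Sharma} & Heavy-ball type & No accelerated rate on the whole class.\\
This paper & Any finite memory & Uniqueness fails beyond the contraction boundary.\\
\bottomrule
\end{tabularx}
\end{table}

Several ingredients are borrowed. Repulsion from an invariant subspace is the mechanism of blowout bifurcations and stochastic persistence \cite{OS,BS}. Section~\ref{sec:gauss} follows the usual pattern of mean-field metastability. Appendix~\ref{app:ballistic} uses the parabolic shape of high Gaussian excursions \cite{KS}. What we need of these three ideas is proved below.

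\section{Setup and the contractive regime}

Fix $0<\mu<L$ and put $\kappa=L/\mu$, $a=(L+\mu)/2$ and $s=(L-\mu)/2$. Let $\cS$ be the class of $C^\infty$ functions with $\mu I\preceq\nabla^2f\preceq LI$. The state of \eqref{eq:method} is $Z_k=(\Theta_k,\ldots,\Theta_{k-n+1})$, and $Y_k$ is its \emph{query}. A start is \emph{at rest} if the $n$ initial iterates coincide. We write $\bar\Theta_k=k^{-1}\sum_{j=1}^k\Theta_j$, denote first coordinates by a superscript $(1)$, and let $\cF_k$ be generated by the data up to time $k$.

Let $A_\lambda=A_0-\gamma\lambda e_1\nu^\trans$ be the companion matrix with first row $(\alpha_j-\gamma\lambda\nu_j)_{j<n}$. With $\varrho$ denoting spectral radius, set
\[
 \rho=\max_{\lambda\in[\mu,L]}\varrho(A_\lambda),\qquad
 r_\circ=\max_{\lambda\in\CC,\ |\lambda-a|\le s}\varrho(A_\lambda).
\]

\begin{assumption}[Admissible method]
\label{ass:method}
We have $\gamma>0$, $\sum_j\alpha_j=\sum_j\nu_j=1$, $\nu_0\ne0$ and $\rho<1$. The pair $(A_0,\nu^\trans)$ is observable: $\nu^\trans A_0^jz=0$ for all $0\le j<n$ only if $z=0$.
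\end{assumption}

This is assumed throughout. It says that minimizers are fixed points, the query uses the newest iterate, the method converges on quadratics, and the state is not redundant. Observability passes from $A_0$ to every $A_\lambda$. Nesterov's method is admissible for $0<\beta<1$ and $0<\gamma\le1/L$.

Define
\begin{gather*}
 \mathsf c(w)=\gamma\sum_j\nu_jw^{j+1},\qquad
 P_\lambda(w)=\det(I-wA_\lambda)=1-\sum_j\alpha_jw^{j+1}+\lambda\mathsf c(w),\\
 \hat g_\lambda(w)=\frac{\mathsf c(w)}{P_\lambda(w)}=\sum_{j\ge1}g_j(\lambda)w^j,\qquad
 g_j(\lambda)=\gamma\nu^\trans A_\lambda^{j-1}e_1 .
\end{gather*}
Suppose $G(Y_k,X_{k+1})=JY_k+F_k-\xi_{k+1}$, where $J$ is symmetric with spectrum in $[\mu,L]$. Variation of constants gives
\begin{equation}
 Y_k=\sum_{j=1}^kg_j(J)(\xi_{k+1-j}-F_{k-j})+\mathsf T_kZ_0,
 \label{eq:conv}
\end{equation}
where the matrices $g_j(J)$ and $\mathsf T_k$ decay geometrically. A similar formula holds for $Z_k$.

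\begin{lemma}[Frequency form]
\label{lem:freq}
The numbers
\[
 r_\circ-1,\qquad \max_{|w|=1}s|\hat g_a(w)|-1,\qquad
 -\min_{|w|=1}\re\{P_\mu(w)\overline{P_L(w)}\}
\]
have the same sign.
\end{lemma}

\begin{proof}
We have $P_\lambda=P_a\{1+(\lambda-a)\hat g_a\}$, and $P_a$ has no zero in $|w|\le1$. Such a $w$ is therefore a zero of some $P_\lambda$ with $|\lambda-a|\le s$ exactly when $s|\hat g_a(w)|\ge1$. The maximum principle for the nonconstant function $\hat g_a$ gives the first comparison. The second follows from $\re(P_\mu\overline{P_L})=|P_a|^2-s^2|\mathsf c|^2$.
\end{proof}

Complex curvatures matter because a rotating symmetric Hessian can imitate them. Identify $\R^2$ with $\CC$ and let $\sR_\phi y=e^{i\phi}\bar y$. This is a reflection, so $aI+s'\sR_\phi$ is symmetric with eigenvalues $a\pm s'$. One step of the method with this Hessian is the real-linear map
\begin{equation}
 \sA(\phi)z=A_az-\gamma s'\,\sR_\phi(\nu^\trans z)\,e_1,\qquad z\in\CC^n .
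 \label{eq:Aphi}
\end{equation}

\begin{lemma}[Rotating reflections]
\label{lem:rotate}
Let $\lambda=a+s'e^{i\phi_*}$, and let $\zeta=re^{i\omega}$, $r>0$, be an eigenvalue of $A_\lambda$ but not of $A_a$. Put $\phi_k^*=\phi_*+2k\omega$ and $\Pi_k=\sA(\phi^*_{k-1})\cdots\sA(\phi^*_0)$. There are a vector $z_*$ with $\nu^\trans z_*=1$ and a real-linear functional $\Lambda:\CC^n\to\R$ of norm one such that
\[
 \Pi_kz_*=\zeta^kz_*,\qquad |\Pi_kz|\ge r^k|\Lambda z|\quad(z\in\CC^n,\ k\ge0).
\]
\end{lemma}

\begin{proof}
An eigenvector $z_*$ of $A_\lambda$ for $\zeta$ has $\nu^\trans z_*\ne0$, since otherwise $A_az_*=\zeta z_*$. Normalize it so that $\nu^\trans z_*=1$. Then $\sA(\phi_*)z_*=\zeta z_*$. The identity $\sA(\phi+2\omega)=e^{i\omega}\sA(\phi)e^{-i\omega}$ gives $\Pi_k=e^{ik\omega}\{e^{-i\omega}\sA(\phi_*)\}^k$. The map in braces has the real eigenvalue $r$, with eigenvector $z_*$. Take for $\Lambda$ a corresponding left eigenvector.
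\end{proof}

The next proposition collects known facts in the form we need.

\begin{proposition}[The contractive regime]
\label{prop:contract}
We have $r_\circ<1$ if and only if there are $\mathsf P\succ0$ and $0<r<1$ with
\begin{equation}
 A_\mu^\trans\mathsf PA_\mu\preceq r^2\mathsf P,\qquad A_L^\trans\mathsf PA_L\preceq r^2\mathsf P .
 \label{eq:lmi}
\end{equation}
In that case, for sample losses in $\cS$, the following hold with $C$ independent of $d$ and of the losses.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Chains driven by the same data satisfy $|Z_k-\widetilde Z_k|\le Cr^k|Z_0-\widetilde Z_0|$.
\item If $\E|G(0,X_0)|<\infty$, there is exactly one stationary law, and $\bar\Theta_k$ converges almost surely to the stationary mean from every initial state.
\item If $G(\theta,X_k)=\nabla f(\theta)-\xi_k$ with $\xi_k\sim N(0,\Omega)$ and $\Omega\succeq I$, then for $k\ge n$ the laws of $Z_k$ from $z$ and $\tilde z$ are within $Cr^k|z-\tilde z|$ in total variation.
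\end{enumerate}
\end{proposition}

\begin{proof}
If $r_\circ<1$, then $\varrho(A_a)<1$ and $\max_{|w|=1}s|\hat g_a|<1$. Under these two conditions the strict Kalman--Yakubovich--Popov lemma \cite{Rantzer} provides $\mathsf P\succ0$ with
\[
 |A_az+\gamma ue_1|_{\mathsf P}^2-|z|_{\mathsf P}^2<u^2-s^2(\nu^\trans z)^2,\qquad 0\ne(z,u)\in\R^{n+1}.
\]
Taking $u=\pm s\nu^\trans z$ gives \eqref{eq:lmi}.

Conversely, assume \eqref{eq:lmi}. As in \cite[Theorem~7.3]{Wu}, convexity extends it to all $\lambda\in[\mu,L]$, and diagonalization extends it to all symmetric Hessians with spectrum in $[\mu,L]$. This proves (a). By Lemma~\ref{lem:rotate} it also excludes $r_\circ\ge1$.

Part (b) follows from (a) by backward iteration and the ergodic theorem. For (c), condition the chains from $z$ and $\tilde z$ on the same values of $\Theta_1,\ldots,\Theta_j$, where $j<n$. Their next iterates are Gaussian with covariance $\gamma^2\Omega$ and means at most $C|z-\tilde z|$ apart. The chain rule for relative entropy and Pinsker's inequality give (c) for $k=n$. Apply this after $k-n$ steps of (a).
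\end{proof}

We will change Hessians slowly on a logarithmic scale. For $0<\vartheta\le1$ there are $K=K(\vartheta)$ and a smooth $\chi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[K,\infty)$, such that in every dimension and for every $R>0$,
\begin{equation}
 |\nabla_x\chi(|x|/R)|\le\vartheta/|x|,\qquad \|\nabla_x^2\chi(|x|/R)\|\le\vartheta/|x|^2 .
 \label{eq:cutoff}
\end{equation}
Indeed, compose a fixed smooth step function with a small multiple of $\log t$, so that $|t\chi'|$ and $|t^2\chi''|$ are at most $\vartheta$. Write $\bar\chi=1-\chi$.

\section{Multiple stationary laws beyond the boundary}
\label{sec:main}

\begin{theorem}[Necessity of the endpoint inequality]
\label{thm:main}
Suppose $r_\circ>1$. There are $d$, a function $f\in\cS$ on $\R^d$, vectors $\xi_1,\ldots,\xi_M\in\R^d$ and $\delta>0$ with the following properties. Let $G(\theta,x)=\nabla f(\theta)-\xi_x$, with $X_k$ uniform on $\{1,\ldots,M\}$.
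\begin{enumerate}[label=\textup{(\alph*)}]
\item There are nonempty open sets $O_+$ and $O_-$ of initial states such that, almost surely,
\[
 \liminf_{k\to\infty}\bar\Theta_k^{(1)}\ge\delta\ \text{ if }Z_0\in O_+,\qquad
 \limsup_{k\to\infty}\bar\Theta_k^{(1)}\le-\delta\ \text{ if }Z_0\in O_- .
\]
The same holds for starts at rest in two nonempty open subsets of $\R^d$.
\item The chain has uncountably many mutually singular, compactly supported stationary laws, and their means are not all equal.
\end{enumerate}
\end{theorem}

The objective has three blocks of coordinates. A register $h$ receives all the noise and records the recent sample indices. These indices determine the Hessian of a second block $v$, in such a way that $v=0$ repels. A symmetry confines $v$ to a subspace fixed by the initial state. A scalar $u$ reports where that subspace lies.

By continuity of the spectral radius, we can fix $\lambda=a+s'e^{i\phi_*}$ with $s'<s$ such that $A_\lambda$ has an eigenvalue of modulus $r>1$. Observability forces $(\alpha_{n-1},\nu_{n-1})\ne(0,0)$, so at most one curvature makes the companion matrix singular. After perturbing $s'$, both $A_{a\pm s'}$ are invertible. Each $\sA(\phi)$ is orthogonally conjugate to their direct sum. Hence
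\[
 \|\sA(\phi)^{\pm1}\|\le e^{C_0}\qquad\text{for all }\phi .
\]

\subsection{A function of recent samples that expands every direction}

\begin{lemma}[Expanding code]
\label{lem:code}
There are a finite alphabet $\mathcal A$, an integer $N\ge n$ and a map $\Phi:\mathcal A^N\to[0,2\pi)$ with the following property. Let $(\sigma_k)_{k\le0}$ be arbitrary, let $(\sigma_k)_{k\ge1}$ be i.i.d.\ uniform on $\mathcal A$, and put $\phi_k=\Phi(\sigma_k,\ldots,\sigma_{k-N+1})$. Then
\[
 \E\log|\sA(\phi_{N-1})\cdots\sA(\phi_0)z|\ge\log|z|+1,\qquad z\ne0 .
\]
\end{lemma}

\begin{proof}
We first show that a few random angles move any vector out of the kernel of $\Lambda$. Put $m=2n-1$ and
\[
 F_z(\psi_1,\ldots,\psi_m)=\Lambda\{\sA(\psi_m)\cdots\sA(\psi_1)z\},\qquad z\ne0 .
\]
By observability, $y=\nu^\trans A_a^lz\ne0$ for some $l<n$. The vectors $A_a^je_1$, $j<n$, span $\R^n$. Hence for some $j<n$ the functional $x\mapsto\Lambda(xA_a^je_1)$ is nonzero on $\CC$. Note that $l+j<m$.

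Adding $\pi$ to an angle changes the sign of the second term in \eqref{eq:Aphi}. Under these shifts, the part of $F_z$ that is odd in each of $\psi_{l+1},\ldots,\psi_{m-j}$ and even in the other angles equals
\[
 (-\gamma s')^{m-l-j}\,\nu_0^{m-l-j-1}\,
 \Lambda\{(\sR_{\psi_{m-j}}\cdots\sR_{\psi_{l+1}}y)A_a^je_1\}.
\]
Varying $\psi_{m-j}$ shows that this part, and hence $F_z$, is not identically zero.

In each variable $F_z$ is a combination of $1$, $\cos$ and $\sin$, and a nonzero combination has at most two zeros. Let the angles be independent and uniform on $Q$ equally spaced values. Induction on the number of variables gives $\Pp(F_z=0)\le\eps:=2m/Q$. Fix $Q$ so large that $(1-\eps)\log r-\eps C_0\ge\frac12\log r$. There are finitely many angle tuples and the unit sphere is compact. Therefore some $c>0$ satisfies
\begin{equation}
 \Pp(|F_z|\ge c|z|)\ge1-\eps\qquad\text{for every }z .
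 \label{eq:scramble}
\end{equation}

A \emph{block} uses $m$ random angles followed by $\phi_0^*,\phi_1^*,\ldots$, and is stopped at a given length $\ell$. It always changes $\log|z|$ by at least $-C_0\ell$. On the event in \eqref{eq:scramble}, Lemma~\ref{lem:rotate} bounds the change below by $\ell\log r-C_1$, where $C_1$ is enlarged to cover $\ell<m$. The expected change is thus at least $\frac\ell2\log r-C_1$, for every entering vector.

Let a symbol consist of a label in $\{1,\ldots,T\}$ and one of the $Q$ angles, and set $N=T^2$. Start a new block whenever the label is $1$, taking its random angles from its first $m$ symbols. If none of the last $N$ labels is $1$, use the angle $0$. This defines $\Phi$.

Condition on the labels. The times $0,\ldots,N-1$ split into an initial segment and the blocks that start at times $1,\ldots,N-1$. The random angles of each such block are independent of the vector entering it. The initial segment has expected length at most $T$, and the expected number of blocks is at most $T$. The total expected change is at least
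\[
 \tfrac12(T^2-T)\log r-(C_0+C_1)T,
\]
which exceeds $1$ for large $T$.
\end{proof}

\subsection{Reading recent samples from the query}

Because $\nu_0\ne0$, the polynomial $g_j(\lambda)$ has degree exactly $j-1$. We may therefore fix $a'\in(\mu,L)$ such that the numbers $g_j=g_j(a')$ are nonzero and pairwise distinct.

\begin{lemma}[Register]
\label{lem:register}
Given $N$, there are $\delta_0>0$ and $N'\ge N$ with $\sum_{j>N'}|g_j|\le\delta_0/2$ and the following property. For every $M$ and every $\Phi':\{1,\ldots,M\}^N\to[0,2\pi)$, there is a smooth compactly supported $\varphi:\R^M\to[0,2\pi]$ such that $\varphi(h)=\Phi'(i_1,\ldots,i_N)$ whenever $i_1,\ldots,i_{N'}$ are distinct and
\[
 \Big|h-\sum_{j\le N'}g_je_{i_j}\Big|_\infty\le\delta_0 .
\]
\end{lemma}

\begin{proof}
Let $3\delta_0$ be the minimum over $j\le N$ of the distance from $g_j$ to $\{0\}\cup\{g_l:l\ne j\}$. It is positive because $g_l\to0$. Choose $N'$ by summability. If two tuples of distinct indices differ in a place $j\le N$, the corresponding centers differ by at least $3\delta_0$ in coordinate $i_j$. The cubes, grouped by $(i_1,\ldots,i_N)$, thus form finitely many disjoint compact sets. A smooth function can take prescribed constant values on them.
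\end{proof}

Neither $N'$ nor $\delta_0$ depends on $M$, so repeated indices can be made as rare as we please.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: the objective.}
Write $\theta=(u,v,h)\in\R\times\CC^{4n}\times\R^M$ and $v=(v',v'')\in\CC^{2n}\times\CC^{2n}$. Let $\varsigma$ be smooth and compactly supported, with $\varsigma(u)=u$ on $[-1,1]$. Let $b_0:[0,1]\to[-1,1]$ be smooth, equal to $-1$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Put
\[
 b(v)=e^{-1/|v|^2}\,b_0(|v'|^2/|v|^2),\qquad b(0)=0 .
\]
This function is smooth, flat at $0$, and has bounded first and second derivatives. With $\chi$ as in \eqref{eq:cutoff}, define
\begin{equation}
 f(\theta)=\frac a2u^2+\frac a2|v|^2+\frac{a'}2|h|^2
 +\frac{s'}2\re\big\{e^{-i\varphi(h/\Sigma)\bar\chi(|v|)}\,v^\trans v\big\}-\eps\,\varsigma(u)b(v),
 \label{eq:f}
\end{equation}
where $v^\trans v$ is the sum of the squares of the complex coordinates. The noise vectors are $\xi_x=(0,0,\Sigma e_x)$. The parameters are chosen in the order $(\vartheta,\eps)$, $M$, $\varphi$, $\Sigma$.

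For fixed $\phi$, the gradient of $\frac12\re(e^{-i\phi}v^\trans v)$ is $\sR_\phi v$, with $\sR_\phi$ acting on each complex coordinate. Put $\phi=\varphi(h/\Sigma)\bar\chi(|v|)$. Since $0\le\varphi\le2\pi$, \eqref{eq:cutoff} gives
\begin{equation}
 |\nabla_vf-(aI+s'\sR_\phi)v|\le C(\vartheta+\eps)|v|,
 \label{eq:vgrad}
\end{equation}
with $C$ independent of $M$, $\varphi$ and $\Sigma$. The fourth term of \eqref{eq:f} depends on $h$ only where $|v|\le K$. Hence, for $\Sigma\ge1$,
\begin{gather*}
 \|\nabla^2f-\operatorname{diag}(a,\ aI+s'\sR_\phi,\ a'I)\|\le C(\vartheta+\eps)+C_\varphi/\Sigma,\\
 |\nabla_hf-a'h|\le C_\varphi/\Sigma,
\end{gather*}
where $C_\varphi$ does not depend on $\Sigma$. The block-diagonal matrix has spectrum in a fixed compact subset of $(\mu,L)$. Thus $f\in\cS$ when $\vartheta,\eps$ are small and $\Sigma$ is large.

Moreover, $\nabla f$ differs by a bounded function from the linear map $\operatorname{diag}(a,aI+s'\sR_0,a'I)$. By \eqref{eq:conv}, each orbit is bounded by a constant depending only on its initial state.

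Write $Y_k=(u_k,v_k,h_k)$, and let $V_k$ be the $v$-part of the state $Z_k$. If $\vartheta$ and $\eps$ are small, \eqref{eq:vgrad} yields
\begin{equation}
 e^{-C_2}|V_k|\le|V_{k+1}|\le e^{C_2}|V_k|,\qquad C_2=C_0+1 .
 \label{eq:twosided}
\end{equation}
Fix such $\vartheta$ and $\eps$, with also $\eps\|\varsigma'\|_\infty\sum_j|g_j(a)|<1$.

Take $\mathcal A,N,\Phi$ from Lemma~\ref{lem:code} and $N',\delta_0$ from Lemma~\ref{lem:register}. Choose an integer
\[
 B\ge C_2N'+\tfrac12\log(4n)+3,\qquad\text{and put}\qquad t=N'+BN .
\]
Let $M\ge2C_2t^3$ be a multiple of $|\mathcal A|$. Map $\{1,\ldots,M\}$ onto $\mathcal A$ with fibers of equal size, and let $\sigma_k$ be the image of $X_k$. Let $\varphi$ be the function that Lemma~\ref{lem:register} provides for the map induced by $\Phi$.

By \eqref{eq:conv},
\[
 h_k/\Sigma=\sum_{j=1}^kg_je_{X_{k+1-j}}+O(\Sigma^{-2})+o(1)\qquad(k\to\infty),
\]
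uniformly in the data. Fix $\Sigma$ large. For each initial state there is then a deterministic $k_0$ such that, for $k\ge k_0$,
\begin{equation}
 \varphi(h_k/\Sigma)=\phi_k:=\Phi(\sigma_k,\ldots,\sigma_{k-N+1})
 \quad\text{if }X_{k-N'+1},\ldots,X_k\text{ are distinct}.
 \label{eq:decode}
\end{equation}

\paragraph{Step 2: the block $v$ does not die out.}
Suppose $V_0\ne0$, so that $V_k\ne0$ for all $k$ by \eqref{eq:twosided}. We claim that there is $\delta_1>0$, independent of the initial state, such that for $k\ge k_0$,
\begin{equation}
 \E(\log|V_{k+t}|\mid\cF_k)\ge\log|V_k|+1\qquad\text{on }\{|V_k|\le\delta_1\}.
 \label{eq:drift}
\end{equation}
Regard $V_k$ as $4n$ vectors in $\CC^n$, and let
\[
 \widehat V=\sA(\phi_{k+t-1})\cdots\sA(\phi_{k+N'})V_{k+N'} .
\]
Apply Lemma~\ref{lem:code} $B$ times to the longest of the $4n$ vectors in $V_{k+N'}$. With \eqref{eq:twosided}, this gives
\[
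 \E(\log|\widehat V|\mid\cF_k)\ge\log|V_k|-C_2N'-\tfrac12\log(4n)+B\ge\log|V_k|+3 .
\]

Suppose that $X_{k+1},\ldots,X_{k+t}$ are distinct and that $\delta_1$ is small. Then \eqref{eq:decode} holds at the times $k+N',\ldots,k+t-1$, and all queries at these times satisfy $|v|\le1$. The only discrepancy between $V_{k+t}$ and $\widehat V$ comes from $\nabla b(v)=O(|v|^2)$. Hence $V_{k+t}=\widehat V+O(|V_k|^2)$. Since $|\widehat V|\ge e^{-C_2t}|V_k|$, we get $\log|V_{k+t}|\ge\log|\widehat V|-1$.

A repeated index has conditional probability at most $t^2/M$. In that case the two logarithms differ by at most $2C_2t$, which costs at most $1$ in expectation. This proves \eqref{eq:drift}.

Let $n_l$ be the number of $j<l$ with $|V_{k_0+jt}|>\delta_1$. By \eqref{eq:twosided}, \eqref{eq:drift} and the strong law for bounded martingale differences,
\[
 \log|V_{k_0+lt}|\ge l-(1+C_2t)n_l+o(l)\qquad\text{a.s.}
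\]
The left side is bounded above. Consequently
\begin{equation}
 \liminf_{l\to\infty}n_l/l\ge(1+C_2t)^{-1}\qquad\text{a.s.}
 \label{eq:persist}
\end{equation}
Because $|\nabla_vf|\le C|v|$, we have $v_{k+j}=\nu^\trans A_0^jV_k+O(\max_{0\le l<j}|v_{k+l}|)$ for $j<n$. Observability then gives
\begin{equation}
 |V_k|\le C\max_{0\le j<n}|v_{k+j}| .
 \label{eq:observe}
\end{equation}
Thus, for some $\delta_2>0$ independent of the initial state,
\begin{equation}
 \liminf_{k\to\infty}\frac1k\sum_{j=1}^ke^{-1/|v_j|^2}\ge\delta_2\qquad\text{a.s.}
 \label{eq:active}
\end{equation}

\paragraph{Step 3: the block $v$ remembers a subspace.}
In $\R^{2n}\times\R^{2n}$ consider the open cones
\[
 \mathcal C_+=\{|x'|^2>2|x''|^2\},\qquad \mathcal C_-=\{|x''|^2>2|x'|^2\}.
\]
Let $E$ be a real subspace with $E\setminus\{0\}\subset\mathcal C_\pm$. Near every nonzero point of $E+iE$ we have $b(v)=\pm e^{-1/|v|^2}$. At such a point, $\nabla_vf$ is the sum of $s'e^{i\phi}\bar v$ and a real multiple of $v$, so it lies in $E+iE$. It vanishes at $v=0$. If the $v$-parts of the initial iterates lie in $E+iE$, then so do all later ones, and $b(v_k)=\pm e^{-1/|v_k|^2}$ for every $k$.

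\paragraph{Step 4: the averages.}
By \eqref{eq:conv} and the choice of $\eps$, we have $|u_k|<1$ for large $k$. Then $\partial_uf(Y_k)=au_k-\eps b(v_k)$. Average the first coordinate of \eqref{eq:method}, using boundedness and $\sum\alpha_j=\sum\nu_j=1$. This gives
\begin{equation}
 \bar\Theta_k^{(1)}=\frac\eps a\cdot\frac1k\sum_{j=1}^kb(v_j)+o(1).
 \label{eq:readout}
\end{equation}
The real and imaginary parts of the $v$-components of the $n$ initial iterates are $2n$ vectors in $\R^{4n}$. Let $O_\pm$ consist of the states for which these vectors are linearly independent and span a subspace of $\mathcal C_\pm\cup\{0\}$. These sets are open and nonempty. For starts at rest, impose the same condition on the two vectors $\re v$ and $\operatorname{Im}v$. Now \eqref{eq:active}, Step~3 and \eqref{eq:readout} prove (a), with $\delta=\eps\delta_2/a$.

\paragraph{Step 5: the stationary laws.}
Let $E$ be a line in $\mathcal C_\pm\cup\{0\}$, and start with $0\ne V_0\in(E+iE)^n$. The chain is Feller and stays in a compact set. A weak limit point of its time-averaged laws is therefore stationary, and it is carried by $\{V\in(E+iE)^n\}$. By \eqref{eq:persist} and Fatou's lemma, it charges the closed set $\{|V|\ge\delta_1\}$.

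Both $\{V=0\}$ and its complement are invariant, by \eqref{eq:twosided}. Conditioning on $V\ne0$ thus gives a stationary law $\pi_E$. Different lines give mutually singular laws. Under $\pi_E$, \eqref{eq:readout} shows that $\E\Theta_0^{(1)}=\pm(\eps/a)\E e^{-1/|v_0|^2}$, which is nonzero by \eqref{eq:observe}. Both signs occur, and (b) follows. \qed

\begin{remark}[What the example uses]
The sample losses differ only by linear terms, so there is no multiplicative noise. Replacing $f$ by $c^2f(\cdot/c)$ and $\xi_x$ by $c\xi_x$ rescales every orbit, so the noise can be arbitrarily small. Its covariance is singular, as it is in any finite sum with fewer samples than parameters. Section~\ref{sec:gauss} treats nonsingular covariances.
\end{remark}

\section{Accelerated methods lie beyond the boundary}

\begin{theorem}[Speed limit]
\label{thm:speed}
If $r_\circ\le1$, then $\rho\ge(\kappa-4)/(\kappa+4)$.
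\end{theorem}

\begin{proof}
Since $P_\lambda(1)=\gamma\lambda$, the polynomials $P_\mu$ and $P_L$ cannot both be identically one. Hence $\rho>0$. The function $F=P_\mu/P_L$ is analytic in $|w|<1/\rho$, with $F(0)=1$ and $F(1)=1/\kappa$. It omits $(-\infty,0]$ there, because $F(w)=-x$ with $x\ge0$ would make $w$ a zero of $P_{(\mu+xL)/(1+x)}$. In particular, $F$ is positive on $(-1/\rho,1/\rho)$.

By Lemma~\ref{lem:freq}, $\re F\ge0$ on the unit circle, and hence in the unit disc. Harnack's inequality gives
\[
 F(\rho)\ge\frac{1-\rho}{1+\rho}.
\]
The function $w\mapsto\re\sqrt{F(w/\rho)}$ is also positive and harmonic in the unit disc. Harnack's inequality between the points $\rho^2$ and $\rho$ gives
\[
 \sqrt{\frac{F(\rho)}{F(1)}}\le\frac{(1+\rho)(1-\rho^2)}{(1-\rho)(1+\rho^2)}=\frac{(1+\rho)^2}{1+\rho^2}\le2 .
\]
Therefore $(1-\rho)/(1+\rho)\le4/\kappa$, which is the claim.
\end{proof}

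\begin{corollary}[Acceleration forces multiple stationary laws]
Every admissible method with $\rho<(\kappa-4)/(\kappa+4)$ satisfies the conclusions of Theorem~\ref{thm:main}. In particular, this holds if $\rho\le1-c/\sqrt\kappa$ for some $c>0$ and $\kappa\ge64/c^2$.
\end{corollary}

\begin{proposition}[The boundary for Nesterov's method]
\label{prop:nag}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\gamma=1/L$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the number $r_\circ-1$ has the sign of $\kappa-(6+4\sqrt2)$.
\item For $0<\beta<1$ and $\gamma L<1$, put $x_\lambda=\gamma\lambda/(1-\gamma\lambda)$ and $\bar x=(x_\mu+x_L)/2$. Then $r_\circ-1$ has the sign of
\[
 \mathcal D=(3\beta-1)\bar x-(1-\beta)^2-2\sqrt{\beta(1+\bar x)x_\mu x_L}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Here $P_\lambda(w)=(1-\gamma\lambda)(1-w)(1-\beta w)+\gamma\lambda$. We apply Lemma~\ref{lem:freq}.

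In case (a), $P_L=1$ and $P_\mu=(1-tw)^2$ with $t=1-\kappa^{-1/2}$. The largest value of $|\arg P_\mu|$ on the unit circle is $2\arcsin t$. It crosses $\pi/2$ at $t=1/\sqrt2$, that is, at $\sqrt\kappa=2+\sqrt2$.

In case (b), let $|w|=1$ and $y=|1-w|^2\in[0,4]$. The product $(1-w)(1-\beta w)$ has squared modulus $(1-\beta)^2y+\beta y^2$ and real part $\{\beta y^2-(3\beta-1)y\}/2$. Hence
\[
 \frac{\re(P_\mu\overline{P_L})}{(1-\gamma\mu)(1-\gamma L)}
 =\beta(1+\bar x)y^2-\{(3\beta-1)\bar x-(1-\beta)^2\}y+x_\mu x_L .
\]
The right side is positive for $y\ge4$, and its minimum over $y\ge0$ has the sign of $-\mathcal D$.
\end{proof}

\begin{remark}[The scale $(1-\beta)^2$ is intrinsic in the worst case]
If $\gamma=c(1-\beta)^2$ and $\beta\uparrow1$, then
\[
 \mathcal D/(1-\beta)^2\to c(\sqrt L-\sqrt\mu)^2-1 .
\]
For every $L>\mu$, uniqueness therefore fails at steps of order $(1-\beta)^2$. Wu \cite{Wu} attributes this order in his explicit bound to the choice of metric, and his scalar linear benchmarks do allow larger steps. Our examples satisfy his assumptions with $L_2=L$. No step interval $(0,\Gamma(\beta))$ that is valid for the whole class can have a larger order.
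\end{remark}

\begin{remark}[A smaller step can destroy uniqueness]
For $\beta=0.99$ and $[\mu,L]=[1,3]$, the search in \cite[Section~11.2]{Wu} finds certificates near $\gamma=10^{-4}$ and $\gamma=0.3$, but not at several intermediate steps. At $\gamma=10^{-4}$, $0.1$ and $0.3$ we have $\mathcal D\approx-5\times10^{-5}$, $0.042$ and $-0.055$. The stationary law is thus always unique at $\gamma=0.3$, and need not be unique at $\gamma=0.1$.
\end{remark}

\section{The same boundary under Gaussian noise}
\label{sec:gauss}

Now let $G(\theta,X_k)=\nabla f(\theta)-\xi_k$ with $\xi_k\sim N(0,\Omega)$ and $\Omega\succ0$. Every gradient in this section is a bounded perturbation of a symmetric linear map with spectrum in $[\mu,L]$. The chain then satisfies a geometric drift condition, in a norm that contracts the linear part. Its $n$-step kernel has a positive continuous density. It therefore has a unique stationary law, to which it converges in total variation from every state \cite[Theorem~15.0.1]{MT}. The question is how long this takes.

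\begin{definition}[Metastability]
The method is \emph{metastable with noise ratio $\bar\sigma$} if there are $c,C,\delta,k_0>0$ with the following property. For every sufficiently large $d$ there are $f\in\cS$ on $\R^d$, minimized at $0$, and $I\preceq\Omega\preceq\bar\sigma^2I$ such that each of these statements has probability at least $1-e^{-cd}$:
\begin{align*}
 \text{from rest at }0:&\quad\max(\Theta_k^{(1)},\bar\Theta_k^{(1)})\le\tfrac13\delta\sqrt d\quad\text{for all }k_0\le k\le e^{cd};\\
 \text{from rest at }C\sqrt d\,e_1:&\quad\min(\Theta_k^{(1)},\bar\Theta_k^{(1)})\ge\tfrac23\delta\sqrt d\quad\text{for all }k_0\le k\le e^{cd}.
\end{align*}
\end{definition}

The laws of the two runs then stay almost mutually singular for $e^{cd}$ steps. If $r_\circ<1$, they are close after $O(\log d)$ steps, by Proposition~\ref{prop:contract}(c).

\begin{theorem}[Gaussian noise]
\label{thm:gauss}
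If $r_\circ>1$, the method is metastable with some finite noise ratio.
\end{theorem}

\begin{theorem}[Standard Gaussian noise]
\label{thm:iso}
Fix $0<\gamma_0\le1$. For all sufficiently large $\kappa$, Nesterov's method with $\gamma=\gamma_0/L$ and $\beta=(1-\sqrt{\gamma\mu})/(1+\sqrt{\gamma\mu})$ is metastable with $\Omega=I$.
\end{theorem}

\subsection{Clocks}

Gaussian noise destroys both the register and the invariant subspaces. We replace the register by a subsystem that occasionally passes through $T$ prescribed regions in order. We replace exact invariance by concentration over many copies.

\begin{definition}[Clock]
A \emph{$(T,\Gamma,p)$-clock} consists of a covariance $\Omega_h\succeq I$ on some $\R^m$, a symmetric $J$ with spectrum in $[\mu,L]$, and smooth functions $q,b_0,\ldots,b_{T-1}$ on $\R^m$. We require that $\nabla q(0)=0$, that $\nabla q(h)-Jh$ be bounded, that $b_l\ge0$ and $\sum_lb_l\le1$, and the following.
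\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item With $\Delta(h,e)=\sum_l\{|\partial_eb_l(h)|^2+|\partial_e^2b_l(h)|\}$, for all $h,e\in\R^m$,
\[
 \mu|e|^2+\Gamma\Delta(h,e)\le\partial_e^2q(h)\le L|e|^2-\Gamma\Delta(h,e).
\]
\item Let $(\xi_k)_{k\in\mathbb Z}$ be i.i.d.\ $N(0,\Omega_h)$ and put $\tilde h_k=\sum_{j\ge1}g_j(J)\xi_{k+1-j}$. There is an event $\mathcal E$, determined by $(\xi_k)$ and of probability at least $p$, with this property. On $\mathcal E$, every sequence satisfying
\[
 h_k=\tilde h_k-\sum_{j\ge1}g_j(J)F_{k-j},\qquad
 F_k=\nabla q(h_k)-Jh_k+\sum_lc_{k,l}\nabla b_l(h_k),
\]
for some numbers $|c_{k,l}|\le\Gamma$, has $b_k(h_k)=1$ for $0\le k<T$.
\end{enumerate}
\end{definition}

Condition (C1) leaves enough curvature to couple the clock to other coordinates. Condition (C2) says that it still runs under the resulting forces. The next two lemmas are proved in the appendices.

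\begin{lemma}[Narrow-band clock]
\label{lem:narrow}
For every admissible method there are $c,C>0$ and infinitely many $T$ such that a $(T,\Gamma,cT^{-C})$-clock exists for every $\Gamma$.
\end{lemma}

\begin{lemma}[Ballistic clock]
\label{lem:ballistic}
There is an absolute $c>0$ with the following property. Fix $0<L\le1$, $T$ and $\Gamma$. For all small $\eps$, Nesterov's method with $\gamma=1$, $\mu=\eps^2$ and $\beta=(1-\eps)/(1+\eps)$ has a $(T,\Gamma,cT^{-3})$-clock with $\Omega_h=I$.
\end{lemma}

\subsection{From a clock to two long-lived phases}

Fix $0<s'<s$ and angles $\phi_0,\ldots,\phi_{T-1}$. Run the method in $\R^2$ from the zero state, with standard Gaussian noise and Hessian $aI+s'\sR_{\phi_k}$ at time $k$. Define the \emph{gain} $\cG$ as the largest standard deviation of $\langle e,Y_T\rangle$ over unit vectors $e$. Put $\tau^2=\sum_jg_j(a)^2$.

\begin{proposition}[Criterion for metastability]
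\label{prop:criterion}
Let $\eta>0$ satisfy $s'+3\eta\le s$. Put $\vartheta=\eta/(4L)$, $K=K(\vartheta)$ and $R_1=K\cG$. Suppose there is a $(T,\Gamma,p)$-clock with
\begin{equation}
 \Gamma\ge LR_1^2(1+4LT/\eta),\qquad p\,\cG^2\ge2^{10}K^2\tau^2T .
 \label{eq:criterion}
\end{equation}
Then the method is metastable with $\bar\sigma^2=\|\Omega_h\|$.
\end{proposition}

\begin{proof}
\emph{Step 1: one cell.}
For $v\in\R^2$ put
\[
 \psi_l(v)=\tfrac{s'}2\bar\chi(|v|/\cG)\langle v,\sR_{\phi_l}v\rangle,\qquad
 \psi(h,v)=\sum_lb_l(h)\psi_l(v).
\]
Each $\psi_l$ vanishes for $|v|\ge R_1$. By \eqref{eq:cutoff} and $s'\le L/2$,
\begin{equation}
 |\psi_l|\le\tfrac14L|v|^2,\qquad|\nabla\psi_l|\le\tfrac34L|v|,\qquad\|\nabla^2\psi_l\|\le s'+\tfrac54\vartheta L .
 \label{eq:psi}
\end{equation}
An \emph{active cell} is the chain with objective $q(h)+\frac a2|v|^2+\psi(h,v)$ and noise covariance $\Omega_h\oplus I_2$. Let $(h_k,v_k)$ be the queries of its two-sided stationary version. By \eqref{eq:conv}, the equations in (C2) hold with $c_{k,l}=\psi_l(v_k)$.

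Let $\hat v_k$ be the queries of the linear recursion with Hessians $aI+s'\sR_{\phi_k}$, using the cell's $v$-state at time $0$ and its $v$-noise. On $\mathcal E$, if $|v_k|\le\cG$ for $0\le k<T$, then $v_T=\hat v_T$. Condition on the state at time $0$ and on all the $h$-noise. Then $\hat v_T$ is Gaussian with standard deviation $\cG$ in some direction, so $|\hat v_T|\ge\cG/2$ with probability at least $1/2$. Hence
\[
 \Pp\Big(\max_{0\le k\le T}|v_k|\ge\cG/2\Big)\ge p/2 .
\]
By stationarity, $\Pp(|v_0|\ge\cG/2)\ge p/(4T)$. By convergence in total variation, there is $k_1$ such that an active cell started from zero satisfies
\begin{equation}
 \Pp(|v_k|\ge\cG/2)\ge p/(8T),\qquad k\ge k_1 .
 \label{eq:cell}
\end{equation}

\emph{Step 2: the objective.}
Take $N=\lfloor(d-1)/(m+2)\rfloor$ cells $(h^i,v^i)$ and a first coordinate $u$ with unit noise. Any remaining coordinates get curvature $a$ and unit noise, and play no role. Put
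\[
 x=(u,v^1,\ldots,v^N),\qquad R_0=4\tau\sqrt N,\qquad\delta=\tau/\sqrt{2(m+2)},
\]
so that $\delta\sqrt d\le\tau\sqrt N$ for large $d$.

Let $y_k(\lambda)$ be the $k$th query of the noiseless scalar method with curvature $\lambda$, started at rest from $1$. It is a polynomial with $y_k(0)=1$. Choose $a'$ with $|a'-a|\le\eta$ and $y_k(a')\ne0$ for all $k$. Define
\begin{gather*}
 \Psi=\sum_i\psi(h^i,v^i)-a'\delta\sqrt d\,u,\\
 f=\frac{a'}2u^2+\sum_i\Big\{q(h^i)+\frac a2|v^i|^2\Big\}+\chi(|x|/R_0)\,\Psi .
\end{gather*}
Clearly $\nabla f(0)=0$. We check that $f\in\cS$.

Where $|x|\ge R_0$, \eqref{eq:psi} gives $|\Psi|\le L|x|^2/2$ and $|\nabla_x\Psi|\le L|x|$. Therefore
\[
 \|\nabla_x^2(\chi\Psi)\|\le s'+(\tfrac54+2+\tfrac12)\vartheta L\le s'+\eta .
\]
Let $z$ be a direction for $x$ and $e=(e^i)$ a direction for $(h^i)$, and put $D=\sum_i\Delta(h^i,e^i)$. By \eqref{eq:psi} and the Cauchy--Schwarz inequality,
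\[
 |\partial_e\Psi|\le LR_1\sqrt{TD}\,|x|,\qquad
 |\partial_z\partial_e\Psi|\le LR_1\sqrt{TD}\,|z|,\qquad
 |\partial_e^2\Psi|\le LR_1^2D .
\]
Combining these bounds with \eqref{eq:cutoff} and \eqref{eq:criterion} gives
\begin{align*}
 |\partial^2_{(z,e)}(\chi\Psi)|&\le(s'+\eta)|z|^2+4LR_1\sqrt{TD}\,|z|+LR_1^2D\\
 &\le(s'+2\eta)|z|^2+\Gamma D .
\end{align*}
Condition (C1) absorbs $\Gamma D$. The quadratic part in $x$ has Hessian within $\eta$ of $aI$, and $s'+3\eta\le s$. Thus $f\in\cS$.

\emph{Step 3: the two phases.}
Consider two reference chains, in which $\chi(|x|/R_0)$ is replaced by $0$ and by $1$. In each of them, the cells and the coordinate $u$ evolve independently. With the same noise and initial state, the true chain agrees with the first as long as that chain's queries satisfy $|x_k|\le R_0$. It agrees with the second as long as $|x_k|\ge KR_0$. Below, ``likely'' means with probability at least $1-e^{-c'd}$, where $c'>0$ is independent of $k$ and $d$.

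Start the first chain from $0$. Its $v$-queries are $2N$ independent centered Gaussians of variance at most $\tau^2$. Its $u$-query is centered Gaussian with bounded variance. So $|x_k|\le R_0$ is likely for each $k$.

Start the second chain at rest from $C\sqrt d\,e_1$. For $k\ge k_1$, \eqref{eq:cell} and Chernoff's bound make it likely that at least $Np/(16T)$ cells have $|v_k^i|\ge\cG/2$. In that case \eqref{eq:criterion} gives
\[
 |x_k|^2\ge Np\,\cG^2/(64T)\ge K^2R_0^2 .
\]
For $k<k_1$, the $u$-query is Gaussian with bounded variance and mean $\{\delta+(C-\delta)y_k(a')\}\sqrt d$. Choose $C$ so that each of these finitely many means exceeds $(4K\tau+1)\sqrt d$ in modulus. Then $|x_k|\ge KR_0$ is likely at these times too.

In both reference chains, $\Theta_k^{(1)}$ is likely to be within $\delta\sqrt d/6$ of its mean. That mean is $0$ in the first chain. In the second it is $\sqrt d$ times a fixed sequence converging to $\delta$. Choose $k_0$ so that this sequence and its running averages exceed $5\delta/6$ from time $k_0$ on. A union bound over $k\le e^{cd}$, with $c$ small, completes the proof.
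\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take $\lambda$, $s'<s$ and $r>1$ as in Section~\ref{sec:main}, and use the angles $\phi_k^*$ of Lemma~\ref{lem:rotate}. In the recursion defining $\cG$, the state at time $n$ has a nonsingular Gaussian law that does not depend on $T\ge n$. The linear map from this state to $Y_T$ sends $\zeta^nz_*$ to $\zeta^T$. Later noise only adds variance, so $\cG\ge cr^T$.

With $\eta=(s-s')/3$ and $p=cT^{-C}$, the second inequality in \eqref{eq:criterion} holds for all large $T$. Lemma~\ref{lem:narrow} supplies a clock for one such $T$, with $\Gamma$ as large as the first inequality requires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
After rescaling the objective and the space, we may take $\gamma=1$, $L=\gamma_0$, $\mu=\eps^2$ and $\beta=(1-\eps)/(1+\eps)$. First set $\eps=0$. Then $a=s=L/2$, and the zeros of $P_\lambda$ are
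\[
 w=1\pm i\sqrt{\lambda/(1-\lambda)}.
\]
Thus $\varrho(A_a)<1$ and $\tau<\infty$. If $\lambda/(1-\lambda)=x^2e^{i\pi/3}$ with $x>0$ small, then $|\lambda-a|<s$, and the zero $1+ixe^{i\pi/6}$ lies inside the unit circle.

Lemma~\ref{lem:rotate} does not use $\rho<1$, so it applies here. As above it gives angles with $\cG\ge cr^T$ for some $r>1$. Put $s'=|\lambda-a|$ and $\eta=(s-s')/4$. Fix $T$ so that the second inequality in \eqref{eq:criterion} is strict, with $p=cT^{-3}$ from Lemma~\ref{lem:ballistic}.

Keep $s'$, $\eta$, $T$ and the angles fixed. The quantities $s$, $\tau$ and $\cG$ are continuous at $\eps=0$. For small $\eps$ the hypotheses of Proposition~\ref{prop:criterion} therefore hold with one fixed $\Gamma$, and Lemma~\ref{lem:ballistic} supplies the clock.
\end{proof}

\section{Discussion and extensions}

For sample losses in $\cS$, and apart from the case $r_\circ=1$, the following properties of an admissible method are equivalent:
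\begin{itemize}
\item the endpoint inequality \eqref{eq:lmi} is feasible;
\item every problem is pathwise contracting;
\item every finite sum has a unique stationary law;
\item on every finite sum, the averaged iterates have a limit that does not depend on the initial state;
\item the method is not metastable for any finite noise ratio.
\end{itemize}
Nonquadratic metrics, other couplings and drift arguments therefore cannot extend the initialization-robust theory of \cite{Wu} to $r_\circ>1$ on this class. A theory that covers accelerated tunings must assume more about the objective or the noise. Nondegeneracy of the noise alone does not give useful bounds in high dimension.

These are worst-case results. The objectives are designed for the purpose, and the constant $c$ in $e^{cd}$ is extremely small, especially in Theorem~\ref{thm:iso}. The results are also consistent with the known bounds on optimization error, since the different phases can all lie inside the usual noise neighborhood of the minimizer.

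Several questions remain. We do not decide the case $r_\circ=1$, and we do not claim that the constant $4$ in Theorem~\ref{thm:speed} is optimal. For exactly isotropic noise we treat only Nesterov's method with large $\kappa$, and the boundary there is unknown to us. Adaptive, restarted and randomized methods fall outside \eqref{eq:method}.

\appendix

\section{Proof of Lemma~\ref{lem:narrow}}

\paragraph{A filter concentrated on finitely many frequencies.}
The function $\hat g=\hat g_a$ is analytic near the closed unit disc, nonconstant, and zero at $0$. Suppose $\re(e^{i\omega}\hat g)$ attains its maximum over the disc at a boundary point $w$. The tangential derivative vanishes there, and the normal derivative is positive by Hopf's lemma. Hence $e^{i\omega}w\hat g'(w)>0$, so each $w$ is a maximizer for at most one $\omega$ modulo $2\pi$.

Fix $\omega$ for which the set $S$ of maximizers contains no root of unity. This set is finite by real analyticity, and the maximum is positive.

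For $\lambda$ near $a$ we have $\hat g_\lambda=\sum_{j\ge0}(a-\lambda)^j\hat g^{j+1}$. On the unit circle, the uniformly closed complex span of $\{\hat g_\lambda:\mu<\lambda<L\}$ therefore contains all positive powers of $\hat g$. In particular it contains $\exp(te^{i\omega}\hat g)-1$, whose normalized squared modulus concentrates on $S$ as $t\to\infty$.

We obtain a sequence of finite combinations $Q=\sum_{l=1}^mz_l\hat g_{\lambda_l}$ of unit $L^2$ norm on the circle, such that the densities $|Q|^2$ converge weakly to a probability measure $\mathfrak m$ on $S$.

Let $(\zeta_k)$ be i.i.d.\ real standard Gaussians. Put $W_k^Q=\sum_jQ_j\zeta_{k+1-j}$, where $Q_j$ are the Taylor coefficients of $Q$. Along a subsequence, the finite-dimensional laws converge to those of a complex process $W$ with centered, jointly Gaussian real and imaginary parts. For every polynomial $\pi(w)=\sum_l\pi_lw^l$,
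\[
 \E\Big|\sum_l\pi_lW_{k-l}\Big|^2=\int|\pi|^2\,d\mathfrak m .
\]
Taking $\pi$ with simple zeros exactly on $S$ shows that $W_k=\sum_{w\in S}U_ww^{-k}$ for a random vector $U\in\CC^S$.

\paragraph{A separated path with polynomial probability.}
Let $w_1$ be an atom of $\mathfrak m$. Let $T$ be a large denominator of a continued-fraction convergent of the irrational number $(\arg w_1)/2\pi$. Then $|w_1^j-1|\ge2/T$ for $0<j<T$. For $0\le k<l<T$, the real or the imaginary part of $W_k-W_l$ thus has standard deviation at least $c/T$.

With $\eps=T^{-4}$, it follows that $\Pp(|W_k-W_l|\le\eps)\le CT^{-3}$. Hence, with probability at least $1/2$, the points $W_0,\ldots,W_{T-1}$ are more than $\eps$ apart and $U$ lies in a fixed ball.

Cover that ball by $O(\eps^{-2|S|})$ sets of $\ell^1$-diameter less than $\eps/8$. One of them carries probability at least $2p$ of this event, where $p=cT^{-8|S|}$. Choosing one outcome in it gives points $x_0,\ldots,x_{T-1}$, more than $\eps$ apart, with
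\[
 \Pp(|W_k-x_k|<\eps/8\text{ for }0\le k<T)\ge2p .
\]
The condition is open. We may therefore fix one $Q$ for which $W^Q$ satisfies it with probability greater than $3p/2$.

\paragraph{The clock.}
Take $J=\operatorname{diag}(\lambda_1,\ldots,\lambda_m)$, $q(h)=\frac12h^\trans Jh$ and $\Omega_h=I+\Sigma^2\mathbf 1\mathbf 1^\trans$. The noise is then $\Sigma\zeta_k\mathbf 1$ plus an independent standard Gaussian vector. Put $\mathcal Lh=\Sigma^{-1}\sum_lz_lh^{(l)}$, so that $\mathcal L\tilde h_k=W_k^Q+O_{\Pp}(\Sigma^{-1})$.

Let $b_k(h)=\mathsf b\{(\mathcal Lh-x_k)/\eps\}$, where $\mathsf b:\CC\to[0,1]$ is smooth, equals $1$ on $|z|\le1/4$ and is supported in $|z|<1/2$. These functions have disjoint supports.

Now let $\Sigma\to\infty$ with everything else fixed. We have $\Delta(h,e)=O(\Sigma^{-2})|e|^2$, and the spectrum of $J$ lies in the open interval $(\mu,L)$. So (C1) holds for large $\Sigma$. In (C2), $F_k=O(\Gamma/\Sigma)$ uniformly, so $\mathcal L(h_k-\tilde h_k)\to0$ uniformly. The event
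\[
 \mathcal E=\{|\mathcal L\tilde h_k-x_k|<\eps/6\text{ for }0\le k<T\}
\]
has the required properties for large $\Sigma$. \qed

\section{Proof of Lemma~\ref{lem:ballistic}}
\label{app:ballistic}

A coordinate of curvature $\mu$ moves fast and almost in a straight line, so its passage above a high level can serve as a clock. Such passages are rare, and we compensate by using many coordinates. Limits are taken as $\eps\downarrow0$ with $T$ and $\Gamma$ fixed.

\paragraph{One free coordinate.}
With $t=1-\eps$, we have $\hat g_\mu(w)=w(1+\beta-\beta w)/(1-tw)^2$. Thus, for $j\ge1$,
\begin{gather*}
 g_j=\frac{(j+1)t^{j-1}}{1+\eps}>0,\qquad
 g_{j+1}-g_j=\frac{\{1-\eps(j+2)\}t^{j-1}}{1+\eps},\\
 g_{j+2}-2g_{j+1}+g_j=\frac{\{\eps^2(j+3)-2\eps\}t^{j-1}}{1+\eps},\qquad\sum_jg_j=\eps^{-2}.
\end{gather*}
Let $\tilde h_k=\sum_jg_j\xi_{k+1-j}$ be scalar, with variance $\sigma^2$, and put $D_j=\E(\tilde h_j-\tilde h_0)^2$. The formulas show that $\sigma^2\ge c\eps^{-3}$, that $D_1\le C\eps^{-1}$, and that the second differences of $\tilde h$ have bounded variance.

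The sequence $g_l$ decreases for $l\ge1/\eps$, and $g_l-g_{l+1}\ge c$ for $2/\eps\le l\le4/\eps$. Summing $(g_l-g_{l+j})^2$ over $2/\eps\le l\le3/\eps$ gives
\begin{equation}
 D_j\ge c\,\eps^{-1}\min(|j|,1/\eps)^2 .
 \label{eq:variogram}
\end{equation}
Set
\[
 \ell=T\sqrt{D_1},\qquad U=\sigma^2/\ell,\qquad\tilde x_k=(\tilde h_k-U)/\ell,\qquad p_0=\Pp(\tilde x_0>0).
\]
Then $\ell\to\infty$, $U/\sigma\to\infty$ and $p_0\to0$.

Gaussian regression gives $\tilde h_k-\tilde h_0=-D_k\tilde h_0/(2\sigma^2)+N_k$, with $(N_k)$ independent of $\tilde h_0$. Second differences have bounded variance, while $D_1\to\infty$ and $D_1/\sigma^2\to0$. Hence $D_k/D_1\to k^2$, and $(N_k/\sqrt{D_1})_{0\le k<T}$ converges in law to $(k\zeta)_{0\le k<T}$ with $\zeta\sim N(0,1)$.

Given $\tilde x_0>0$, the overshoot $\tilde x_0=(\tilde h_0-U)U/\sigma^2$ converges in law to a standard exponential variable $E$, and $\tilde h_0/U\to1$ in probability. Under this conditioning, therefore,
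\begin{equation}
 (\tilde x_k)_{0\le k<T}\ \Rightarrow\ \Big(E+\frac{k\zeta}T-\frac{k^2}{2T^2}\Big)_{0\le k<T},
 \label{eq:slepian}
\end{equation}
with $E$ and $\zeta$ independent.

The function $x\mapsto e^{x^2/2}\Pp(\zeta>x)$ decreases on $[0,\infty)$, and $(\tilde h_j+\tilde h_0)/2$ has variance $\sigma^2-D_j/4$. Consequently
\[
 \Pp(\tilde x_j>0\mid\tilde x_0>0)\le\Pp(\tilde h_j+\tilde h_0>2U)/p_0\le e^{-D_j/(8\ell^2)} .
\]
Put $\mathcal R_k=8\ell^{-1}\sum_{j\ge1}g_j\mathbf 1\{\tilde x_{k-j}>0\}$. For $0\le k<T$, \eqref{eq:variogram} yields
\begin{equation}
 \E(\mathcal R_k\mid\tilde x_0>0)\le\frac8\ell\Big\{\sum_{j\ge1}(j+1)e^{-c(j-k)^2/T^2}+\eps^{-2}e^{-c/(\eps T)^2}\Big\}\to0 .
 \label{eq:residual}
\end{equation}

The points $y_k=3+2k/T-k^2/(2T^2)$, $0\le k<T$, lie in $[3,4.5]$ and are at least $1/T$ apart. Define the event
\[
 \mathcal B=\Big\{|\tilde x_k-y_k|<\frac1{8T}\text{ and }\mathcal R_k<\frac1{8T}\text{ for }0\le k<T\Big\}.
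\]
The probability that $|E-3|$ and $|\zeta-2|$ are both below $1/(16T)$ is at least an absolute constant times $T^{-2}$. By \eqref{eq:slepian} and \eqref{eq:residual}, for small $\eps$ we get $\Pp(\mathcal B)\ge cT^{-2}p_0$ with $c$ absolute.

\paragraph{The clock.}
Take $m=\lfloor1/(2Tp_0)\rfloor$, $J=\mu I_m$ and $\Omega_h=I_m$, and write $x^{(i)}=(h^{(i)}-U)/\ell$. Fix the following smooth functions, none depending on $\eps$:
\begin{itemize}
\item $\Upsilon$ vanishes on $(-\infty,0]$ and has $0\le\Upsilon''\le1$, with $\Upsilon''=1$ on $[1,6]$ and $\Upsilon''=0$ on $[7,\infty)$;
\item $\mathsf o$ is the square of a smooth $[0,1]$-valued function that equals $1$ on $[2,5]$ and is supported in $[1,6]$;
\item $\mathsf k$ is $[0,1]$-valued, equals $1$ on $[0,1]$ and vanishes on $[3/2,\infty)$;
\item $\mathsf b_l$ is $[0,1]$-valued, equals $1$ for $|x-y_l|\le1/(4T)$ and is supported in $|x-y_l|<1/(2T)$.
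\end{itemize}
Define
\[
 q(h)=\frac\mu2|h|^2+\ell\sum_i\Upsilon(x^{(i)}),\qquad
 b_l(h)=\mathsf k\Big(\sum_i\mathsf o(x^{(i)})\Big)\sum_i\mathsf b_l(x^{(i)}).
\]
Where $\sum_i\mathsf o(x^{(i)})\le3/2$, at most one $x^{(i)}$ lies in $[2,5]$. Thus $\sum_lb_l\le1$.

Let $\mathcal I=\{i:x^{(i)}\in[1,6]\}$, and let $e_{\mathcal I}$ be the restriction of $e$ to these coordinates. Since $(\mathsf o')^2\le C\mathsf o$, we have $\sum_i\mathsf o'(x^{(i)})^2\le C$ on the support of each $b_l$. It follows that $\Delta(h,e)\le C_T\ell^{-2}|e_{\mathcal I}|^2$, with $C_T$ independent of $m$. On the other hand,
\[
 \mu|e|^2+\ell^{-1}|e_{\mathcal I}|^2\le\partial_e^2q\le(\mu+\ell^{-1})|e|^2 .
\]
This proves (C1) for small $\eps$.

In (C2), the $i$th component of the force is $\Upsilon'(x^{(i)})\in[0,7]$ plus a term of size at most $C_T\Gamma/\ell$. That term vanishes unless $i\in\mathcal I$, and then $\Upsilon'(x^{(i)})\ge\Upsilon'(1)>0$. For small $\eps$, therefore,
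\[
 0\le F_k^{(i)}\le8\cdot\mathbf 1\{x_k^{(i)}>0\}.
\]
Since all $g_j$ are positive, the lower bound gives $x_k^{(i)}\le\tilde x_k^{(i)}$. The upper bound then gives
\[
 0\le\tilde x_k^{(i)}-x_k^{(i)}\le\mathcal R_k^{(i)} .
\]

Let $\mathcal E$ be the event that one coordinate satisfies $\mathcal B$ while all the others have $\tilde x_k\le0$ for $0\le k<T$. On $\mathcal E$, at each such time $k$, that coordinate is within $1/(4T)$ of $y_k$ and the others are nonpositive. Hence $b_k(h_k)=1$. The free coordinates are independent, so
\[
 \Pp(\mathcal E)\ge m\,\Pp(\mathcal B)\,(1-mTp_0)\ge cT^{-3}.
\]
This proves (C2). \qed

\begin{thebibliography}{99}\small
\bibitem{AK} A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021.
\bibitem{BS} M. Bena\"im and S. J. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. \emph{J. Math. Biol.} 79, 2019.
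\bibitem{BR} N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.
\bibitem{CGZ} B. Can, M. G\"urb\"uzbalaban and L. Zhu. Accelerated linear convergence of stochastic momentum methods in Wasserstein distances. \emph{ICML}, 2019.
\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{KS} M. Kac and D. Slepian. Large excursions of Gaussian processes. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{LZW} Y. Lee, J. Zummo and W. B. Wu. A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034, 2026.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
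\bibitem{LS} L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. arXiv:1904.09046, 2019.
\bibitem{MT} S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{Mon} P. Monmarch\'e. Almost sure contraction for diffusions on $\R^d$. Application to generalised Langevin diffusions. arXiv:2009.10828, 2020.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{OS} E. Ott and J. C. Sommerer. Blowout bifurcations: the occurrence of riddled basins and on-off intermittency. \emph{Phys. Lett. A} 188, 1994.
\bibitem{Rantzer} A. Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.} 28, 1996.
\bibitem{Sharma} A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575, 2026.
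\bibitem{UPS1} V. Ugrinovskii, I. R. Petersen and I. Shames. Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914, 2022.
\bibitem{UPS2} V. Ugrinovskii, I. R. Petersen and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593, 2023.
\bibitem{Wu} W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.
\bibitem{WuShao} W. B. Wu and X. Shao. Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41, 2004.
\end{thebibliography}

\end{document}
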